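# From Black Boxes to Generalized Additive Models: What Shapley Values Can See

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley Values recover a Generalized Additive Model (GAM) when the explained function is one. We show that they are close to the Shapley Values of a GAM of bounded order whatever function is explained. The assumption is that the features are $\eta$-spectrally independent, as they are for well-conditioned Gaussian copulas and high-temperature graphical models. For every bounded subset-compliant value function, including those of interventional and observational SHAP, some GAM of order $n$ reproduces the whole attribution vector with mean squared error $O(n^{-1/\eta})$. The bound does not depend on the number $d$ of features. For categorical features, we show that observational SHAP of an arbitrary model under an unknown distribution can be estimated to error $\varepsilon$ from $d^{O(\varepsilon^{-\eta})}$ samples. Both exponents are optimal for integer $\eta\ge2$. Finally, in classes of distributions closed under conditioning and products, bounded spectral independence, approximation by GAMs, and estimation from polynomially many samples are equivalent.

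## 1 INTRODUCTION

The case for explaining a black box, instead of fitting an interpretable model, rests on the explanation showing something that the interpretable model could not (Rudin, 2019). Bordt and von Luxburg (2023) examined this for Shapley Values and GAMs. They proved that every subset-compliant value function decomposes the model into interaction terms, the Shapley-GAM, and that Shapley Values split each term evenly among its features. For interventional SHAP of a GAM of order $n$, the decomposition has order $n$. For a black box it has order $d$ and $2^d$ terms. This leaves open how much of that complexity reaches the explanation.

**Shapley Values of any function come from a GAM of bounded order.** We prove that a GAM of order $O(\varepsilon^{-\eta})$ reproduces the Shapley Values of any bounded model up to error $\varepsilon$ (Theorem 6). Here $\eta$ measures the dependence between the features, and the order depends on neither the model nor $d$. We assume no smoothness, sparsity or closeness to a GAM. For observational SHAP, the model can simply be replaced by its least-squares GAM fit, even if that fit is poor (Corollary 7).

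**Observational SHAP can be estimated without learning the distribution.** Observational SHAP involves conditional expectations given about $d/2$ features, so it appears to suffer from the curse of dimensionality. We show that fitting GAMs on random coalitions estimates it in polynomial time for every fixed accuracy (Theorem 9). The degree of the polynomial in the sample size has the optimal order (Theorem 10).

**The assumption is necessary.** Take a class of distributions that is closed under conditioning and products. Its Shapley Values can be estimated from polynomially many samples if and only if they are approximately those of GAMs of bounded order. Both happen exactly when $\eta$ is bounded (Theorem 11).

The positive results rest on one inequality (Theorem 5). It bounds the distance from a value function to the value functions of GAMs by the size of its marginal contributions.

## 2 RELATED WORK

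**Shapley Values and GAMs.** SHAP is due to Lundberg and Lee (2017), and Janzing et al. (2020) discuss its interventional form. Enouen and Liu (2025) train GAMs on masked inputs to amortize observational SHAP. Our construction uses a similar masked least-squares problem and bounds its error for arbitrary models. Günther et al. (2026) relate SHAP dependence plots to GAMs for models that are nearly additive. For independent features, Corollary 7 follows directly from the orthogonal decomposition of Hoeffding (1948), which is not available under dependence.

**Estimating observational SHAP.** Existing methods model the conditional distributions (Aas et al., 2021), train a masked surrogate (Frye et al., 2021), or fit one regression per coalition (Olsen et al., 2024). Our estimator is of the last kind. Whitehouse et al. (2026) and Gnasso (2026) develop inference for Shapley-based importance, assuming that nuisance functions can be estimated fast enough. We know of no earlier guarantee that is polynomial in $d$ for arbitrary models and a nonparametric class of dependent distributions.

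**Low-degree approximation under dependence.** Spectral independence was introduced by Anari et al. (2020), building on Alev and Lau (2020). Gotlib and Kaufman (2023) refine the latter work for functions that are orthogonal to the lower levels.

The closest result to ours is by Chandrasekaran et al. (2026). They consider binary features whose conditional distributions all satisfy a Poincaré inequality, and show that functions orthogonal to low degrees decay quickly when features are erased. This is a statement about the observational value function, and in their setting a version of Corollary 7 can be derived from it. Theorem 5 concerns all subset-compliant value functions, which need not be conditional expectations of anything. It also allows arbitrary features and uses a weaker hypothesis.

Our proof tracks a Rayleigh quotient along a noise process. This idea is due to Klartag and Putterman (2023), and it gives polynomial approximation under Gaussian noise in arXiv:2612.27425, Appendix H. Identity (9) below is a Bochner-type identity in the spirit of Boudou et al. (2006).

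## 3 BACKGROUND AND NOTATION

Let $X\sim\mathcal D$ take values in $\mathbb R^d$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathcal D)$. For a vector of attributions we put $\|\Phi\|^2=\sum_i\mathbb E\,\Phi_i(X)^2$. Errors are thus summed over the features, not averaged.

For $S\subset[d]$, let $V_S$ be the square-integrable functions of $X_S$, and let $P_Sg=\mathbb E[g\mid X_S]$. We write $S+i$ and $S-i$ for adding and removing a feature. The symbol $\mathbb E_p$ averages over a random set that contains each feature independently with probability $p$.

### 3.1 Value Functions and Shapley Values

**Definition 1 (Value Function).** A value function is a family $v=(v(S))_{S\subset[d]}$ with $v(S)\in V_S$. It explains the function $f=v([d])$.

The condition $v(S)\in V_S$ is the subset compliance of Bordt and von Luxburg (2023), together with square integrability. Examples are observational SHAP, $v(S)=P_Sf$, and interventional SHAP, $v(S)(x)=\mathbb E_z f(x_S,z_{[d]\setminus S})$, with any background distribution for $z$. If $|f|\le1$, both satisfy $\|v(S)\|\le1$.

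For $i\notin S$, let $\nabla_iv(S)=v(S+i)-v(S)$. By Owen (1972), the Shapley Values are

$$\Phi(v)=\int_0^1B_pv\,dp,\qquad (B_pv)_i=\mathbb E_p\,\nabla_iv(S-i).\tag{1}$$

We write $\Phi^{\rm obs}(f)$ for observational SHAP. Along any ordering of the features its marginal contributions are orthogonal. Averaging over orderings gives the known bound (compare Miroshnikov et al., 2021)

$$\|\Phi^{\rm obs}(f)\|^2\le\operatorname{Var}f.\tag{2}$$

### 3.2 Generalized Additive Models

**Definition 2 (GAM of order $n$).** A GAM of order $n$ is a family $h=(h_T)_{|T|\le n}$ with $h_T\in V_T$. Its prediction is $\sum_Th_T$, and its value function is $w(S)=\sum_{T\subset S}h_T$.

Since $(B_pw)_i=\sum_{T\ni i}p^{|T|-1}h_T$, the Shapley Values of the GAM are

$$\Phi_i(h)=\sum_{T\ni i,\ |T|\le n}\frac{h_T}{|T|}.\tag{3}$$

Let $G_n\subset L^2(\mathcal D)$ be the closure of the set of predictions of GAMs of order $n$, and let $\mathcal W_n$ be the set of their value functions. Every value function belongs to $\mathcal W_d$, with components given by its Möbius transform (Bordt and von Luxburg, 2023, Theorems 4 and 7). So $\mathcal W_n$ is the closed subspace on which that transform vanishes above order $n$.

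### 3.3 Spectral Independence

**Definition 3 (Spectral Independence).** Let $\eta\ge1$. The distribution $\mathcal D$ is $\eta$-spectrally independent if, for all $A\subset[d]$ and all $a_i\in V_{A+i}$ with $P_Aa_i=0$,

$$\Big\|\sum_{i\notin A}a_i\Big\|^2\le\eta\sum_{i\notin A}\|a_i\|^2.$$

In words, after any conditioning, dependence inflates the variance of an additive function by at most a factor $\eta$. For binary features this is the notion of Anari et al. (2020), with the parameter shifted by one. Taking $a_i=(P_{A+i}-P_A)g$ and applying Cauchy–Schwarz to $\sum_i\|a_i\|^2=\langle g,\sum_ia_i\rangle$ gives

$$\sum_{i\notin A}\|(P_{A+i}-P_A)g\|^2\le\eta\|g\|^2.\tag{4}$$

**Proposition 4 (Standard Examples).**

*(a) Features that form independent blocks of size at most $k$ are $k$-spectrally independent.*

*(b) A Gaussian vector whose covariance has condition number $\kappa$ is $\kappa$-spectrally independent. This persists under strictly monotone transformations of the individual features.*

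*(c) If $\mathcal D$ is $\eta$-spectrally independent and $0<a\le d\mathcal D'/d\mathcal D\le b$, then $\mathcal D'$ is $(b\eta/a)$-spectrally independent.*

The Poincaré condition of Chandrasekaran et al. (2026) with constant $\alpha$, applied to additive functions, gives $\eta=1/\alpha$. Hence their high-temperature graphical models are covered as well.

## 4 FROM VALUE FUNCTIONS TO GENERALIZED ADDITIVE MODELS

For $0<p<1$ and value functions $u,v$, define

$$\langle u,v\rangle_p=\mathbb E_p\langle u(S),v(S)\rangle,\qquad \mathcal E_p(u,v)=\frac p{1-p}\,\mathbb E_p\sum_{i\notin S}\langle\nabla_iu(S),\nabla_iv(S)\rangle.$$

We write $\|v\|_p^2=\langle v,v\rangle_p$ and $\mathcal E_p(v)=\mathcal E_p(v,v)$. The latter is the expected sum of the squared marginal contributions of the members of a random coalition.

**Theorem 5 (Value Functions with Small Marginal Contributions Are GAMs).** *Let $\mathcal D$ be $\eta$-spectrally independent. For every value function $v$, every $n\ge0$ and every $0<p<1$,*

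$$\min_{w\in\mathcal W_n}\|v-w\|_p^2\le\frac{4\,\mathcal E_p(v)}{(n+1)(1-p)^{\eta-1}}.$$

Subset compliance is what connects the hypothesis to the conclusion. It makes $\sum_{i\notin A}\nabla_iv(A)$ an additive function of the features outside $A$ once $X_A$ is fixed, and Definition 3 controls exactly such functions.

## 5 WHAT SHAPLEY VALUES CAN SEE

A bounded value function can have $\mathcal E_p(v)$ of order $d$ and be far from every GAM of low order. Its Shapley Values, however, depend on $v$ only through inner products with certain test functions. These test functions are value functions with small marginal contributions, so Theorem 5 applies to them.

For $\eta>1$, put

$$\theta_n=C_\eta\,(n+1)^{-1/\eta},\qquad C_\eta=16\,(16\eta)^{1/\eta}\Big(\frac\eta{\eta-1}\Big)^2.$$

### 5.1 Arbitrary Value Functions

**Theorem 6 (Shapley Values of Any Function Come from a GAM).** *Let $\mathcal D$ be $\eta$-spectrally independent with $\eta>1$. Let $v$ be any value function with $\|v(S)\|\le1$ for all $S$. For every $n$ there is a GAM $h$ of order $n$ such that*

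$$\mathbb E\sum_{i=1}^d\Bigg(\Phi_i(v)(X)-\sum_{T\ni i,\ |T|\le n}\frac{h_T(X_T)}{|T|}\Bigg)^2\le\theta_n.$$

The GAM is not a truncation of the Shapley-GAM. For $v(S)=\mathbf 1\{S\ne\emptyset\}$, truncation at order $n$ has error $\binom{d-1}n^2/d$. Instead, $h$ combines least-squares fits to $v$ at different values of $p$.

The theorem does not require $v$ to be built from $\mathcal D$. If $|v|\le 1$ and the data are a mixture of $K$ spectrally independent clusters, it therefore applies within each cluster and gives $K$ GAMs. This covers latent class models, whose features can be strongly correlated.

### 5.2 Observational SHAP

**Corollary 7 (A Model and Its GAM Fit Have Nearly the Same Explanations).** *Let $\mathcal D$ be as in Theorem 6, let $f\in L^2(\mathcal D)$, and let $f_n$ be the orthogonal projection of $f$ onto $G_n$. Then*

$$\|\Phi^{\rm obs}(f)-\Phi^{\rm obs}(f_n)\|^2\le\theta_n\|f-f_n\|^2.$$

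The residual $f-f_n$ is what the black box adds to the best GAM. Its squared norm is reduced by a factor $\theta_n$ in the explanation. Together with (2), the corollary gives

$$\sqrt{\operatorname{Var}f_n}\ \ge\ \|\Phi^{\rm obs}(f)\|-\sqrt{\theta_n\operatorname{Var}f}.$$

So large Shapley Values certify that a GAM explains a correspondingly large part of the variance of $f$.

**Proposition 8 (The Rate Is Optimal).** *Let $\eta\ge2$ and $n\ge1$ be integers. There are an $\eta$-spectrally independent distribution and a classifier $f$ with values $\pm1$ such that $f_n=0$ and*

$$\|\Phi^{\rm obs}(f)-\Psi\|^2\ge\tfrac1{128}\,n^{-1/\eta}\qquad\text{for all }\Psi\in G_n^d.$$

## 6 COMPUTATION AND ESTIMATION

Now let the features take values in $[q]$, with $\mathcal D$ unknown. We observe $N$ independent copies of $(X,Y)$, where $|Y|\le1$, and want $\Phi^{\rm obs}(f)$ for $f=\mathbb E[Y\mid X]$. The choice $Y=f(X)$ explains a given black box.

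Put $\xi_i(S,p)=(\mathbf 1\{i\in S\}-p)/\sqrt{p(1-p)}$. The estimator has three steps.

1. For $j=1,\dots,J$, draw $p_j$ with density $1/(\pi\sqrt{p(1-p)})$. Draw a coalition $S_j$ that contains each feature independently with probability $p_j$.
2. Regress $Y$ on $X_{S_j}$ by least squares over GAMs of order $n$. Clip the fit to $[-1,1]$ and call it $\hat v(S_j)$.
3. Return $\hat\Phi_i=\frac\pi J\sum_j\xi_i(S_j,p_j)\,\hat v(S_j)$.

**Theorem 9 (Estimation with GAMs).** *If $\mathcal D$ is $\eta$-spectrally independent with $\eta>1$, then, with a universal constant $C$,*

$$\mathbb E\|\hat\Phi-\Phi^{\rm obs}(f)\|^2\le16\,\theta_n+C\,\frac{(qd)^n(1+\log N)}N+\frac{\pi^2d}J.$$

With $n=\lfloor(32C_\eta/\varepsilon)^\eta\rfloor$, error $\varepsilon$ is reached with $(qd)^{O(\varepsilon^{-\eta})}$ samples and arithmetic operations. Neither $f$ nor $\mathcal D$ can be learned from so few samples. The model is arbitrary, and by Proposition 4(c) the case $\eta=3$ already includes every density between $1/2$ and $3/2$ relative to the uniform distribution.

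**Theorem 10 (The Exponent Is Optimal).** *Fix a sufficiently small $\varepsilon>0$ and let $d\to\infty$. Consider estimators that see $N$ pairs $(X,f(X))$ and have error at most $\varepsilon$ for all $\eta$-spectrally independent distributions on $\{\pm1\}^d$ and all $|f|\le1$.*

*(a) If $\eta\ge2$ is an integer, they need $N=\Omega(d^{\,a})$ with $a=\lfloor1/(400\varepsilon)\rfloor^\eta$, even if they know $\mathcal D$.*

*(b) If they know $f$ but not $\mathcal D$, they need $N=\Omega(d^{\,a})$ with $a=\lfloor c/\varepsilon\rfloor^k$. Here $k$ is any integer with $1\le k<\eta$, and $c>0$ depends only on $k$ and $\eta$.*

For integer $\eta\ge2$, the sample complexity of observational SHAP is therefore $d^{\Theta(\varepsilon^{-\eta})}$.

## 7 IS SPECTRAL INDEPENDENCE NECESSARY?

Fix $q\ge2$. We call a class $\mathcal P$ of distributions on the spaces $[q]^d$, $d\ge1$, *hereditary* if it contains a fair coin and is closed under two operations. The first is conditioning on the values of some features and dropping them. The second is forming independent products.

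**Theorem 11 (Shapley Values Can Be Estimated Exactly When They Come from GAMs).** *For a hereditary class $\mathcal P$, the following are equivalent.*

*(a) There is an $\eta<\infty$ such that every member of $\mathcal P$ is $\eta$-spectrally independent.*

*(b) For every $\varepsilon>0$ there is an $n$ such that, for all $\mathcal D\in\mathcal P$ and all $v$ with $\max_S\|v(S)\|\le1$, some GAM $h$ of order $n$ has $\|\Phi(v)-\Phi(h)\|^2\le\varepsilon$.*

*(c) For every $\varepsilon>0$ there is an $n$ such that $\|\Phi^{\rm obs}(f)-\Phi^{\rm obs}(f_n)\|^2\le\varepsilon\operatorname{Var}f$ for all $\mathcal D\in\mathcal P$ and all $f$.*

*(d) For every $\varepsilon>0$, a number of pairs $(X,f(X))$ that is polynomial in $d$ suffices to estimate $\Phi^{\rm obs}(f)$ with error $\varepsilon$, uniformly over $\mathcal D\in\mathcal P$ and $|f|\le1$.*

*If (a) fails, then (b), (c) and (d) fail already at $\varepsilon=1/20$.*

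Statement (d) places no restriction on the estimator or its running time. If any estimator succeeds on $\mathcal P$ with polynomially many samples, then so does the GAM estimator of Section 6.

## 8 DISCUSSION

Under spectral independence, Shapley Values read at a fixed precision have the complexity of a GAM of fixed order, however complex the model is. Three limits of this conclusion should be kept in mind.

First, the error is Euclidean and is measured on the scale of the model's output. This cannot be improved to a relative error or an $\ell_1$ error. For the parity $f$ of $k>n$ independent coins, every attribution $f/k$ is orthogonal to $G_n$, and the attributions sum to $f$. High-order behavior remains in the explanation, but only as many very small attributions.

Second, the result is specific to first-order attributions. For the same parity, every pairwise Shapley interaction index equals $f/(k-1)$, and their squares sum to more than $1/2$. Interaction values can thus show structure of arbitrarily high order. This is an argument for the $n$-Shapley Values of Bordt and von Luxburg (2023).

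Third, the bounds are worst-case and their constants are large. They do not say that order one or two suffices on a given data set. We also do not know the optimal exponent for non-integer $\eta$.

## A Proof of Proposition 4

(a) The blocks remain independent given $X_A$, so functions $a_i$ from different blocks are orthogonal. Apply Cauchy–Schwarz within each block.

(b) The conditional covariance given $X_A$ is the inverse of a principal submatrix of the precision matrix. Its eigenvalues and diagonal entries therefore lie between the extreme eigenvalues of the covariance. So the conditional correlation matrix $\Gamma$ satisfies $\Gamma\preceq\kappa I$.

Given $X_A$, expand each $a_i$ in orthonormal Hermite polynomials of the standardized feature $i$, with coefficient vector $c_k$ at degree $k\ge1$. The conditional variance of $\sum_ia_i$ is $\sum_kc_k^\top\Gamma^{\circ k}c_k$. By the Schur product theorem, $\kappa I-\Gamma^{\circ k}=(\kappa I-\Gamma)\circ\Gamma^{\circ(k-1)}\succeq0$. Strictly monotone transformations do not change the spaces $V_S$.

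(c) Let the $a_i$ be conditionally centered under $\mathcal D'$. Subtracting an element of $V_A$ cannot decrease the $\mathcal D'$-norm of their sum. With $P_A$ taken under $\mathcal D$,

$$\Big\|\sum_ia_i\Big\|_{\mathcal D'}^2\le b\Big\|\sum_i(a_i-P_Aa_i)\Big\|_{\mathcal D}^2\le b\eta\sum_i\|a_i\|_{\mathcal D}^2\le\frac{b\eta}a\sum_i\|a_i\|_{\mathcal D'}^2.\qquad\square$$

## B Proof of Theorem 5

Fix $p$. For a value function $v$ and $0\le s\le p$, define

$$v_s(A)=\mathbb E_R\,P_Av(A\cup R),$$

where $R$ contains each feature outside $A$ independently with probability $t=(p-s)/(1-s)$. Then $v_s$ is a value function, it is rational in $s$, and $v_p=v$.

Write $\omega=s/(1-s)$, and let a dot denote $s\,\frac d{ds}$. For set functions $\varphi_i,\varphi$ that do not depend on $s$, we have the elementary identities

$$\mathbb E_s\sum_{i\in A}\varphi_i(A-i)=\omega\,\mathbb E_s\sum_{i\notin A}\varphi_i(A),\qquad s\frac d{ds}\mathbb E_s\varphi(A)=\omega\,\mathbb E_s\sum_{i\notin A}\nabla_i\varphi(A).\tag{5}$$

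The second identity, applied to $R$, shows that the derivative of $v_s(A)$ in $t$ is $(1-t)^{-1}P_A\sum_{i\notin A}\nabla_iv_s(A)$. Since $dt/ds=-(1-t)/(1-s)$,

$$\dot v_s(A)=-\omega\,P_A\sum_{i\notin A}\nabla_iv_s(A).\tag{6}$$

The projection $P_A$ can be dropped in an inner product with an element of $V_A$. So for two value functions $u,v$, equations (5) and (6) give

$$\begin{aligned}s\frac d{ds}\langle u_s,v_s\rangle_s&=\omega\,\mathbb E_s\sum_{i\notin A}\Big[\nabla_i\langle u_s,v_s\rangle-\langle\nabla_iu_s,v_s\rangle-\langle u_s,\nabla_iv_s\rangle\Big](A)\\&=\mathcal E_s(u_s,v_s).\end{aligned}\tag{7}$$

Put

$$F_v(s)=\|v_s\|_s^2,\qquad D_v(s)=(1-s)^{1-\eta}\,\mathcal E_s(v_s).$$

**Lemma 12 (Monotonicity).** *If $v\ne0$, then $F_v>0$ on $(0,p]$, and $F_v$, $D_v/F_v$ and $D_v$ are nondecreasing there.*

*Proof.* Write $F=F_v$ and $E(s)=\mathcal E_s(v_s)$. By (7), $\dot F=E\ge0$. A nonnegative, nondecreasing rational function with $F(p)>0$ is positive on $(0,p]$.

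Let $z(A)=\sum_{i\in A}\nabla_iv_s(A-i)$. For any value function $w$, split $\nabla_iw(A)$ into $w(A+i)$ and $-w(A)$. Using (5) on the first part and (6) on the second gives

$$\mathcal E_s(v_s,w)=\langle z+\dot v_s,\,w\rangle_s.\tag{8}$$

Below, sums over $i\ne j$ run over ordered pairs, and $U$ is a random subset of $[d]\setminus\{i,j\}$ with inclusion probability $s$. Differentiating $E=s\sum_i\mathbb E_s\|\nabla_iv_s(A-i)\|^2$ gives

$$\dot E=E+s^2\sum_{i\ne j}\mathbb E_U\Big[\|\nabla_iv_s(U+j)\|^2-\|\nabla_iv_s(U)\|^2\Big]+2\,\mathcal E_s(v_s,\dot v_s).$$

By (8), the last term equals $\|z+\dot v_s\|_s^2+\|\dot v_s\|_s^2-\|z\|_s^2$. Expanding the square,

$$\|z\|_s^2=E+s^2\sum_{i\ne j}\mathbb E_U\langle\nabla_iv_s(U+j),\nabla_jv_s(U+i)\rangle.$$

We also have $\nabla_iv_s(U+j)-\nabla_jv_s(U+i)=\nabla_iv_s(U)-\nabla_jv_s(U)$. Take squared norms of both sides, average over $U$, sum over $i\ne j$, and substitute. The result is

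$$\dot E=\|z+\dot v_s\|_s^2+\|\dot v_s\|_s^2-s^2\sum_{i\ne j}\mathbb E_U\langle\nabla_iv_s(U),\nabla_jv_s(U)\rangle.\tag{9}$$

Put $b_i=\nabla_iv_s(A)$ for $i\notin A$. Subset compliance gives $b_i\in V_{A+i}$. By (6), the last two terms of (9) together equal

$$\omega^2\,\mathbb E_s\Big[\Big\|P_A\sum_ib_i\Big\|^2-\Big\|\sum_ib_i\Big\|^2+\sum_i\|b_i\|^2\Big]=\omega^2\,\mathbb E_s\Big[\sum_i\|b_i\|^2-\Big\|\sum_i(b_i-P_Ab_i)\Big\|^2\Big].$$

By Definition 3, this is at least $-(\eta-1)\,\omega^2\,\mathbb E_s\sum_i\|b_i\|^2=-(\eta-1)\,\omega E$.

Finally, (8) with $w=v_s$ gives $E^2\le F\,\|z+\dot v_s\|_s^2$. Therefore

$$\dot E\ge E^2/F-(\eta-1)\,\omega E.$$

So $\nu=E/F$ satisfies $\dot\nu\ge-(\eta-1)\omega\nu$. This says that $(1-s)^{1-\eta}\nu=D_v/F$ is nondecreasing, and hence so is its product $D_v$ with $F$. $\square$

**Lemma 13 (Decay of Residuals).** *If $r$ is orthogonal to $\mathcal W_n$ in $\langle\cdot,\cdot\rangle_p$, then $D_r\ge(n+1)F_r$ on $(0,p]$.*

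*Proof.* Assume $r\ne0$. Let $|A|\le n$ and $g\in V_A$. Changing the inclusion probability of $R$ from $t$ to $p$ gives $\langle r_s(A),g\rangle=p^{-|A|}\langle r,w\rangle_p$, where

$$w(S)=g\,\mathbf 1\{A\subset S\}\prod_{j\notin A}\Big(1+(t-p)\,\frac{\mathbf 1\{j\in S\}-p}{p(1-p)}\Big).$$

The coefficient of $(t-p)^k$ in $w$ is a linear combination of value functions $g\,\mathbf 1\{T\subset S\}$ with $T\supset A$ and $|T|\le|A|+k$. It lies in $\mathcal W_n$ whenever $k\le n-|A|$.

Hence $r_s(A)$, a polynomial in $t$ with coefficients in $V_A$, is divisible by $(t-p)^{n+1-|A|}$. As $s\to0$, we have $t-p=O(s)$, and the set $A$ has probability $O(s^{|A|})$. Sets with $|A|>n$ have probability $O(s^{n+1})$. It follows that $F_r(s)=O(s^{n+1})$.

Since $F_r$ is rational, $sF_r'/F_r$ tends to its order of vanishing at $0$, which is at least $n+1$. By (7), $D_r/F_r$ has the same limit. It is nondecreasing by Lemma 12. $\square$

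*Proof of Theorem 5.* Let $r$ be the residual of $v$ after orthogonal projection onto $\mathcal W_n$ in $\langle\cdot,\cdot\rangle_p$. Assume $r\neq0$ and put $\lambda=n+1$. Change variables to

$$\tau(s)=\int_s^p(1-y)^{\eta-1}\,\frac{dy}y\in[0,\infty).$$

By (7) and Lemma 13, $dF_r/d\tau=-D_r\le-\lambda F_r$. So $F_r\le e^{-\lambda\tau}\|r\|_p^2$, and integration by parts gives

$$\int_0^\infty D_r\,e^{\lambda\tau/2}\,d\tau=\|r\|_p^2+\frac\lambda2\int_0^\infty F_r\,e^{\lambda\tau/2}\,d\tau\le2\|r\|_p^2.$$

By Cauchy–Schwarz, $\int_0^\infty\sqrt{D_r}\,d\tau\le2\|r\|_p/\sqrt\lambda$. Now integrate (7) from $s=0$, where $F_r$ vanishes, and use $D_v\le D_v(p)$:

$$\|r\|_p^2=\langle r,v\rangle_p=\int_0^p\mathcal E_s(r_s,v_s)\,\frac{ds}s\le\int_0^\infty\sqrt{D_rD_v}\,d\tau\le2\|r\|_p\sqrt{D_v(p)/\lambda}.$$

Thus $\|r\|_p^2\le4D_v(p)/\lambda$, which is the claim. $\square$

## C Proofs of Theorem 6 and Corollary 7

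Let $\Pi_p$ be the orthogonal projection onto $\mathcal W_n$ in $\langle\cdot,\cdot\rangle_p$. Put

$$\delta=\Big(\frac{16\eta}{n+1}\Big)^{1/\eta},\qquad\rho(p)=\min\Big\{1,\Big(\frac\delta{1-p}\Big)^{\eta/2}\Big\}.$$

The function $\rho(p)/\sqrt{1-p}$ increases and $1/\sqrt p$ decreases. Chebyshev's integral inequality therefore gives

$$\int_0^1\frac{\rho(p)\,dp}{\sqrt{p(1-p)}}\le2\int_0^\infty\min\{1,(\delta/y)^{\eta/2}\}\,\frac{dy}{\sqrt y}=\frac{4\eta\sqrt\delta}{\eta-1}=\sqrt{\theta_n}.\tag{10}$$

**Lemma 14.** *For every value function $v$,*

$$\|B_pv\|\le\frac{\|v\|_p}{\sqrt{p(1-p)}},\qquad\|B_p(v-\Pi_pv)\|\le\frac{\rho(p)\,\|v\|_p}{\sqrt{p(1-p)}}.$$

*Proof.* Let $g_1,\dots,g_d\in L^2(\mathcal D)$ with $\sum_i\|g_i\|^2=1$. Put $G(S)=\sum_i\xi_i(S,p)\,g_i$, and define the value function $\psi(S)=P_SG(S)$. The $\xi_i$ are orthonormal under $\mathbb E_p$, so $\mathbb E_p\|G(S)\|^2=1$ and $\|\psi\|_p\le1$.

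For any value function $u$ we have $\mathbb E_p[\xi_i\,u(S)]=\sqrt{p(1-p)}\,(B_pu)_i$. Since $u(S)\in V_S$,

$$\sqrt{p(1-p)}\,\sum_i\langle(B_pu)_i,g_i\rangle=\mathbb E_p\langle u(S),G(S)\rangle=\langle u,\psi\rangle_p.\tag{11}$$

Taking the supremum over $(g_i)$ proves the first bound.

For $j\notin S$,

$$\nabla_j\psi(S)=(P_{S+j}-P_S)\,G(S)+\frac{P_{S+j}\,g_j}{\sqrt{p(1-p)}}.$$

By (4) and the triangle inequality,

$$\sqrt{\mathcal E_p(\psi)}\le\sqrt{\frac{p\eta}{1-p}}+\sqrt{\frac1{1-p}}\le2\sqrt{\frac\eta{1-p}}.$$

Theorem 5 and $\|\psi\|_p\le1$ give $\|\psi-\Pi_p\psi\|_p\le\rho(p)$. The second bound follows from (11) with $u=v-\Pi_pv$, because $\langle v-\Pi_pv,\psi\rangle_p=\langle v,\psi-\Pi_p\psi\rangle_p$. $\square$

*Proof of Theorem 6.* Let $w_p=\Pi_pv$ for $p\le1-\delta$, and $w_p=0$ otherwise. Let $(h_{p,T})_{|T|\le n}$ be the components of $w_p$. Define $h_\emptyset=v(\emptyset)$ and

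$$h_T=|T|\int_0^1p^{|T|-1}\,h_{p,T}\,dp\qquad(1\le|T|\le n).$$

These integrals exist in $V_T$. The inner products $\langle\cdot,\cdot\rangle_p$ are equivalent and depend continuously on $p\in(0,1)$, so $\Pi_pv$ is continuous in $p$. Near $p=0$, the bound $\|w_p\|_p\le1$ and Möbius inversion give $\|h_{p,T}\|=O(p^{-|T|/2})$, so the integrand is integrable.

By (3), $\Phi(h)=\int_0^1B_pw_p\,dp$. Since $\rho=1$ for $p>1-\delta$, Lemma 14 and (10) yield

$$\|\Phi(v)-\Phi(h)\|\le\int_0^1\|B_p(v-w_p)\|\,dp\le\int_0^1\frac{\rho(p)\,dp}{\sqrt{p(1-p)}}\le\sqrt{\theta_n}.\qquad\square$$

*Proof of Corollary 7.* Let $g=f-f_n$ and $v(S)=P_Sg$, so that $\|v\|_p\le\|g\|$. For $w\in\mathcal W_n$ we have $w(S)\in V_S\cap G_n$, and thus $\langle v(S),w(S)\rangle=\langle g,w(S)\rangle=0$. Hence $\Pi_pv=0$ for all $p$. Now (1), Lemma 14 and (10) give $\|\Phi^{\rm obs}(g)\|\le\sqrt{\theta_n}\,\|g\|$. $\square$

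## D Proof of Theorem 9

We use Theorem 11.3 of Györfi et al. (2002), in the following form. Let $|Y|\le1$ have regression function $m$. Let $\hat m$ be the least-squares fit from $N$ samples over a linear space $\mathcal F$ of dimension $K$, clipped to $[-1,1]$. Then, with a universal constant $c$,

$$\mathbb E\|\hat m-m\|^2\le8\inf_{g\in\mathcal F}\|g-m\|^2+cK\,\frac{1+\log N}N.$$

Let $v(S)=P_Sf$, and define $\hat v(S)$ for every $S$ as in step 2. GAMs of order $n$ in $X_S$ form a space of dimension at most $(qd)^n$, and this space contains $(\Pi_pv)(S)$.

By (4), $\mathcal E_p(v)\le\eta/(1-p)$. Theorem 5 and $\|v\|_p\le1$ then give $\|v-\Pi_pv\|_p\le\rho(p)$. With $\alpha=c(qd)^n(1+\log N)/N$, we obtain

$$\mathbb E\|\hat v-v\|_p^2\le8\rho(p)^2+\alpha.$$

By (1), the first bound of Lemma 14, Minkowski's inequality and (10),

$$\mathbb E\|\Phi(\hat v)-\Phi(v)\|^2\le\big(\sqrt{8\theta_n}+\pi\sqrt\alpha\big)^2\le16\theta_n+2\pi^2\alpha.$$

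Given the data, $\hat\Phi$ is an average of $J$ independent terms with mean $\Phi(\hat v)$. Each has second moment at most $\pi^2\,\mathbb E\sum_i\xi_i^2=\pi^2d$. This adds at most $\pi^2d/J$ to the error. $\square$

## E Proofs of Proposition 8 and Theorem 10

### E.1 Duplicated Features

Fix integers $k,m,\ell\ge1$. We build a distribution $\mathcal D_0$ from independent fair $\pm1$ coins.

- There are $m$ *single* coins, each recorded as one feature. Let $y$ be their product.
- There are $m^k$ groups of $\ell$ coins, and each of these coins is recorded as $k$ identical features. Let $Z$ collect these features.

Further independent coins may be added to reach dimension $d$. By Proposition 4(a), $\mathcal D_0$ is $k$-spectrally independent.

For a function $\varphi$ of $Z$, define

$$(L\varphi)_i=\int_0^1p^{m-1}\,\mathbb E_p[P_S\varphi]\,dp,\qquad i=1,\dots,m.$$

Then $\|L\varphi\|\le\|\varphi\|$. By (1), for every single coin $i$,

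$$\Phi^{\rm obs}_i(y\varphi)=y\,(L\varphi)_i.\tag{12}$$

Multiplying one coin from each group gives $M=\ell^{m^k}$ orthonormal functions $\chi_t$ with values $\pm1$. They satisfy $(L\chi_t)_i=\beta\chi_t$ with

$$\beta=\int_0^1p^{m-1}\big(1-(1-p)^k\big)^{m^k}\,dp\ge\frac1{8m},$$

because both factors are at least $1/2$ for $p\ge1-1/(2m)$. Thus

$$\|L\chi_t\|^2\ge\frac1{64m}.\tag{13}$$

*Proof of Proposition 8.* Take $k=\eta$, $\ell=1$, $m=\lceil n^{1/\eta}\rceil$ and $f=y\chi_1$. This is a product of more than $n$ independent coins, so it is orthogonal to $G_n$. By (12), the attributions of the single coins are multiples of $f$. By (13), their squared distance from $G_n^m$ is at least $1/(64m)\ge n^{-1/\eta}/128$. $\square$

### E.2 Lower Bounds for Estimation

**Lemma 15.** *Let $\chi_1,\dots,\chi_M$ be orthonormal under a finitely supported distribution, and put $Q=M^{-1}\sum_t\chi_t^2$. Let $L$ be a linear contraction from $L^2$ into a Hilbert space. Every estimator of $L\varphi$ from $N$ pairs $(X,\varphi(X))$ has, for some $|\varphi|\le1$, expected squared error at least*

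$$\frac1M\sum_t\|L(e^{-Q/2}\chi_t)\|^2-\frac NM.$$

*Proof.* The bound is trivial unless $N<M$. Let $\sigma$ be standard Gaussian in $\mathbb R^M$, and let $\varphi_\sigma=\sin(M^{-1/2}\,\sigma\cdot\chi)$. For $a\in\mathbb R^M$, Gaussian integration by parts gives

$$\Lambda a:=\mathbb E_\sigma[(\sigma\cdot a)\,L\varphi_\sigma]=M^{-1/2}\,L\big(e^{-Q/2}\,a\cdot\chi\big).$$

The map $\Lambda$ has operator norm at most $M^{-1/2}$. Its squared Hilbert–Schmidt norm is the first term of the claimed bound.

Condition on the sample points and on the estimator's internal randomness. Choose an orthonormal basis $a_1,\dots,a_M$ whose last $M-N$ vectors are orthogonal to $\chi(x)$ at every sample point $x$. For $j>N$, the variable $\sigma\cdot a_j$ is centered and independent of the estimate $\hat L$. Bessel's inequality gives

$$\mathbb E_\sigma\|L\varphi_\sigma-\hat L\|^2\ge\sum_{j>N}\|\Lambda a_j\|^2\ge\|\Lambda\|_{\rm HS}^2-\frac NM.$$

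Some $\sigma$ has risk at least this average. $\square$

*Proof of Theorem 10.* Apply Lemma 15 to the law of $Z$, where $Q=1$. For a target error $\varepsilon'$, take $m=\lfloor1/(400\varepsilon')\rfloor$ and $\ell=\lfloor(d-m)/(km^k)\rfloor$. By (13), the first term of the bound is at least $1/(64em)\ge2\varepsilon'$. Estimating $L\varphi$ with error $\varepsilon'$ therefore requires

$$N\ge\varepsilon'\,\ell^{\,m^k}=\Omega\big(d^{\,m^k}\big).\tag{14}$$

(a) Take $k=\eta$, $\mathcal D=\mathcal D_0$ and $f=y\varphi$. Pairs $(X,f(X))$ can be simulated from pairs $(Z,\varphi(Z))$. By (12), an estimate of $\Phi^{\rm obs}(f)$ gives an estimate of $L\varphi$ with no larger error. Apply (14) with $\varepsilon'=\varepsilon$.

(b) Let $f=y$ and $\gamma=(\eta-k)/(\eta+k)$. Let $\mathcal D_\varphi$ have density $1+\gamma y\varphi$ with respect to $\mathcal D_0$. It is $\eta$-spectrally independent by Proposition 4(c). The law of $Z$ is unchanged, so samples of $\mathcal D_\varphi$ can be simulated from pairs $(Z,\varphi(Z))$.

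Under $\mathcal D_\varphi$, the observational value function of $f$ equals $y$ if $S$ contains all single coins. Otherwise it equals $\gamma P_S\varphi$, with $P_S$ taken under $\mathcal D_0$. A single coin $i$ therefore has Shapley Value $y/m-\gamma(L\varphi)_i$. The density is at least $1-\gamma$, so (14) applies with $\varepsilon'=\varepsilon/((1-\gamma)\gamma^2)$. $\square$

## F Proof of Theorem 11

Statement (a) implies (b), (c) and (d) by Theorem 6, Corollary 7 and Theorem 9. Suppose that (a) fails, and fix $n\ge1$.

**A function that survives masking.** Some member of $\mathcal P$ violates Definition 3 with $\eta=9n$ and some set $A$. The violation persists conditionally on some value of $X_A$. So there are $\mathcal D_1\in\mathcal P$ and centered functions $g_i(x_i)$ such that $g=\sum_ig_i$ satisfies $\|g\|=1$ and $\sum_i\|g_i\|^2\le1/(9n)$. For $p\ge1/4$,

$$1-\mathbb E_p\|P_Sg\|^2\le\mathbb E_p\Big\|g-\frac1p\sum_{i\in S}g_i\Big\|^2=\frac{1-p}p\sum_i\|g_i\|^2\le\frac1{3n}.$$

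**Failure of (b) and (c).** Take the product of a fair coin $x_0$ and $n$ copies of $\mathcal D_1$. Let $\chi=x_0\,g^{(1)}\cdots g^{(n)}$, where $g^{(a)}$ is $g$ on copy $a$. Then $\|\chi\|=1$. Any $n$ features miss one of the $n+1$ independent centered factors, so $\chi\perp G_n$. By (1),

$$\langle\Phi_0^{\rm obs}(\chi),\chi\rangle=\int_0^1\big(\mathbb E_p\|P_Sg\|^2\big)^n\,dp\ge\frac34\cdot\frac23=\frac12.\tag{15}$$

Hence $\Phi_0^{\rm obs}(\chi)$ has squared distance at least $1/4$ from $G_n$, while the projection of $\chi$ onto $G_n$ is zero. Since $n$ was arbitrary, (b) and (c) fail.

**Failure of (d).** Take the product of $x_0$ and $n$ groups of $\ell$ copies of $\mathcal D_1$. Its dimension $d$ grows linearly in $\ell$. Choosing one copy from each group gives $M=\ell^n$ orthonormal functions $\chi_t$ of the above form. By (15), each has $\|\Phi^{\rm obs}(\chi_t)\|\ge1/2$.

The function $Q=M^{-1}\sum_t\chi_t^2$ is a product of $n$ averages, each over $\ell$ independent copies of $g^2$. It is bounded uniformly in $\ell$ and tends to $1$ in probability as $\ell\to\infty$. By (2) and the triangle inequality,

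$$\Big(\frac1M\sum_t\|\Phi^{\rm obs}(e^{-Q/2}\chi_t)\|^2\Big)^{1/2}\ge\frac1{2\sqrt e}-\Big(\mathbb E\big[Q\,(e^{-Q/2}-e^{-1/2})^2\big]\Big)^{1/2}=\frac1{2\sqrt e}-o(1).$$

Lemma 15 with $L=\Phi^{\rm obs}$ shows that error $1/20$ requires

$$N\ge\Big(\frac1{4e}-\frac1{20}-o(1)\Big)\,\ell^n=\Omega(d^{\,n}).$$

Since $n$ was arbitrary, no polynomial number of samples suffices. $\square$
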